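\documentclass{article}
\usepackage{amsmath,amssymb,amsthm,a4wide,natbib}
\newcommand{\Exp}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\bc}{\mathbf{c}}
\newcommand{\Rex}{R^{\mathrm{ex}}}
\newcommand{\Rde}{R^{\mathrm{de}}}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}

\title{Local Resistance Estimators for Bipartite Matching on General Networks: Lower Bounds, Sharp Worst-Case Ratios, and Peak Flows}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
The cost of matching $n$ supply points to $n$ demand points on a network with $m$ edges can be estimated by one Laplacian solve, in which each edge sets its own resistance. Zhai and Ouyang (2026) proposed such an estimator and asked how its accuracy depends on the network, the number of points, and their distributions. This paper studies the worst case of the ratio between the expected estimate and the expected optimal cost.

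We first consider independent uniform points with $n\ge m$. We construct networks with unit edge lengths and maximum degree five on which every rule that sees only an unlabeled $r$-hop neighborhood of each edge has ratio $\Omega((m/(r+1))^{1/4})$. For $r=0$ the bound survives cutting the edges into any preassigned number of equal pieces. Resistances equal to the edge lengths achieve $O(m^{1/4})$, so the bound is sharp for bounded $r$. The rule of Zhai and Ouyang, with their default smoothing, has worst-case ratio $\Theta(\min\{n^{1/4},m^{3/8}\})$. For arbitrary point distributions, the best worst-case ratio at bounded $r$ is $\Theta(\sqrt m)$.

The upper bounds for uniform points rest on a Dvoretzky--Kiefer--Wolfowitz inequality for networks. On any connected network, for independent points with any common distribution, a canonical optimal flow exceeds $(8\pi+t)\sqrt n$ at some location with probability at most $\exp(-t^2)$.
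\end{abstract}

\section{Introduction}
Dispatching vehicles to passengers, or couriers to orders, requires a minimum-distance matching between two sets of points on a road network. Planners may need the cost of such a matching for many realizations of supply and demand. Fast estimators are therefore attractive, and it is important to know how far from the optimum they can be.

\citet{tbf} reduced the matching problem to a convex flow problem with one variable per edge. \citet{zo} smoothed this problem and linearized its optimality conditions. In the resulting estimator, each edge computes a baseline flow and a resistance from its own points, and one electrical flow then restores conservation at the nodes. Their experiments show good accuracy, especially when supply and demand are both uniform. They suggest subdividing the edges to reduce the remaining error. Their conclusion leaves open an error bound in terms of topology, problem size, and point distributions.

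Electrical flows have also been studied as oblivious routings. With unit resistances they are competitive on expanders \citep{km,fkgs}. They lose a factor of order $\sqrt m$ on one edge in parallel with $\sqrt m$ paths of length $\sqrt m$, a graph used by \citet{ckmst}. That example concerns one fixed choice of resistances and a worst-case demand. In the other direction, \citet{ghrs} recently proved that every network admits resistances with competitive ratio $O(\log m)$. These come from a fixed-point argument on the entire network. Neither result tells us what is possible when resistances are chosen locally but may depend on the data, or when the demand is random.

For random Euclidean matching, replacing the transport problem by a Poisson equation is a well-established method \citep{clps,ast}. To analyze such a replacement on an arbitrary network, we need to control the largest value of the optimal flow. On a line this is done by the inequality of \citet{dkw}. On a general network, \citet[Theorem 8]{zo} show that each boundary flow is sub-Gaussian under identical distributions, with constants that depend on the network. Even with absolute constants, a union bound over the edges would lose a factor $\sqrt{\log m}$.

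This paper addresses these questions through four results, the first two of which concern uniform points with $n\ge m$. First, we prove a lower bound of order $(m/(r+1))^{1/4}$ for all rules of radius $r$, including randomized and data-dependent ones, and we match it for bounded $r$ (Theorems \ref{th:lower} and \ref{th:length}). In particular, no edgewise smoothing and no preassigned equal subdivision makes the estimator accurate on all networks. Second, we show that the rule of \citet{zo}, with their default smoothing, has worst-case ratio $\Theta(\min\{n^{1/4},m^{3/8}\})$ (Theorem \ref{th:profile}). Its worst case thus deteriorates as points are added, and becomes polynomially worse than that of using the edge lengths as resistances. Third, for identical distributions we bound the peak of a canonical optimal flow by $O(\sqrt n)$, with constants independent of the network (Theorem \ref{th:peak}). Fourth, we show that the optimal exponent rises from $1/4$ to $1/2$ when the distributions are arbitrary (Theorem \ref{th:general}).

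Section \ref{sec:model} defines the estimators and gives two elementary cost bounds. Section \ref{sec:lower} constructs the hard networks. Section \ref{sec:upper} proves the peak-flow inequality and derives the sharp ratios. Section \ref{sec:end} summarizes the findings and their limitations.

\section{One-Step Resistance Estimators}\label{sec:model}
Throughout, $\lesssim$, $\gtrsim$ and $\asymp$ hide absolute constants only. For a random variable $X$ we write $\|X\|_p=(\Exp|X|^p)^{1/p}$.

\subsection{Basic setting}
The network is connected and undirected, with $m$ edges of lengths $l_e>0$ and total length $L$. Each edge has a reference orientation and a coordinate $x\in[0,l_e]$. There are $n$ supply points and $n$ demand points in the interiors of the edges. The \emph{imbalance profile} $S_e(x)$ is the number of supply points minus the number of demand points in the part $[0,x]$ of edge $e$.

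A real vector $\bc=(c_e)$ defines the flow $f_e(x)=S_e(x)-c_e$. It is \emph{feasible} if this flow is conserved at every node. The optimal matching distance is
\begin{equation}\label{eq:opt}
Z^*=\min_{\bc\text{ feasible}}\sum_e\Psi_e(c_e),\qquad \Psi_e(c)=\int_0^{l_e}|S_e(x)-c|\,dx;
\end{equation}
see \citet{tbf} and \citet[Theorems 1 and 2]{zo}.

In random problems all points are independent, with law $\mu$ for supply and $\nu$ for demand. In the \emph{uniform model}, both laws are the normalized length measure.

\subsection{Local rules}
Given baselines $b_e\in\mathbb R$ and resistances $R_e\in(0,\infty)$, the one-step estimator of \citet[Section 2.4]{zo} is
\begin{equation}\label{eq:est}
\tilde\bc=\underset{\bc\text{ feasible}}{\operatorname{argmin}}\sum_eR_e(c_e-b_e)^2,\qquad \tilde Z=\sum_e\Psi_e(\tilde c_e).
\end{equation}
We always have $\tilde Z\ge Z^*$, and we call $\Exp\tilde Z/\Exp Z^*$ the \emph{ratio}.

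Give the edges i.i.d.\ random seeds, independent of the points. The \emph{$r$-view} of $e$ is the subnetwork of edges within distance $r$ of $e$ in the line graph, with $e$ marked. It includes their lengths, orientations, points and seeds, but no node or edge names. An \emph{$r$-local rule} computes $(b_e,R_e)$ as a measurable function of the $r$-view of $e$. The function may be chosen with knowledge of $n$ and of the network, provided that all edges use the same function.

Two $0$-local rules are of particular interest. The \emph{length rule} takes $R_e=l_e$ and $b_e=l_e^{-1}\int_0^{l_e}S_e$. The \emph{profile rule} is defined by
\begin{equation}\label{eq:profile}
\int_0^{l_e}\phi(b_e-S_e(x))\,dx=0,\qquad R_e=\frac12\int_0^{l_e}\phi'(b_e-S_e(x))\,dx,\qquad \phi(z)=\frac z{\sqrt{1+z^2}}.
\end{equation}
This is the rule of \citet[Sections 4.1 and 4.2]{zo} with their default smoothing parameter $\epsilon=1$.

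\subsection{Two cost bounds}
Our examples need an upper bound on $\Exp Z^*$ and a lower bound on $\Exp\tilde Z$. The former comes from routing on a tree.

\begin{lemma}\label{lem:tree}
Suppose that detaching some edges from one of their end nodes turns the network into a tree, and choose a root. Let $w_e$ be the total length of $e$ and the edges below it. In the uniform model,
\[
\Exp Z^*\le\sqrt{2n/L}\,\sum_el_e\sqrt{w_e}.
\]
\end{lemma}
\begin{proof}
The unique feasible flow on the tree is feasible on the network. At a location on $e$, it is the difference of two independent $\mathrm{Bin}(n,q)$ variables with $q\le w_e/L$. Its second moment is therefore at most $2nw_e/L$.
\end{proof}

A \emph{block} is the parallel connection of two two-terminal networks, called its \emph{express route} and its \emph{detour}. We write $\Rex$ and $\Rde$ for their effective resistances under $(R_e)$.

A \emph{chain} is a union of edge-disjoint connected networks $A,M,A'$. Here $A$ and $A'$ have no common node, $A$ meets $M$ only at a node $v$, and $A'$ meets $M$ only at a node $v'$. The middle part $M$ is a series connection of blocks and paths from $v$ to $v'$. It may also carry pendant pieces, each attached at one node.

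\begin{lemma}\label{lem:detour}
Consider a chain whose middle part has $J$ blocks. Let $\mu=\nu$, and let $D\subset A$ and $D'\subset A'$ satisfy $\mu(D)=\mu(D')\ge1/4$. Suppose that $(b_e,R_e)_{e\in M}$ is determined by the seeds and the points outside $D\cup D'$. Suppose also that, in each block, the terminals are at distance at least $\lambda$ within the detour, and $\P(\Rde\le\Gamma\Rex)\ge p_0$. Then
\[
\Exp\tilde Z\ge\frac{J\lambda\sqrt n}{4(1+\Gamma)}\Big(p_0-\frac2n\Big).
\]
\end{lemma}
\begin{proof}
Condition on the seeds and on the points outside $D\cup D'$. Each of the $K$ remaining points lies in $D$ or in $D'$ with equal probability, independently of the others. The net supplies of $A$ and $A'$ thus differ from constants by $X$ and $-X$, where $2X$ is a sum of $K$ independent signs.

Feasibility forces these net supplies to enter $M$ at $v$ and $v'$, so \eqref{eq:est} separates into problems on $A$, $M$ and $A'$. By Thomson's principle, its solution on $M$ is $f^0+X\iota$. Here $f^0$ is fixed by the conditioning, and $\iota$ is the unit electrical current from $v$ to $v'$. Since $X$ is symmetric, Khintchine's inequality gives, conditionally,
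\[
\Exp|f^0_e(x)+X\iota_e|\ge|\iota_e|\,\Exp|X|\ge|\iota_e|\sqrt{K/8}.
\]
In each block, a current $\Rex/(\Rex+\Rde)$ passes through the detour. When $\Rde\le\Gamma\Rex$, the detour therefore contributes at least $\lambda/(1+\Gamma)$ to $\sum_el_e|\iota_e|$. Finally, $K$ has mean at least $n$ and variance at most $n/2$, so $\P(K<n/2)\le2/n$. Summing over the blocks gives the claim.
\end{proof}

\section{A Lower Bound for All Local Rules}\label{sec:lower}
We seek a long detour that attracts a constant share of the current under every local rule. Parallel paths are unsuitable, because occasional huge resistances can obstruct all of them. The detour must tolerate such defects, and its own points must be cheap to match. We use the shift-register trellis of coding theory \citep{forney}.

\subsection{A robust detour}
We first build a multigraph called the \emph{skeleton}, whose edges are called \emph{links}. Let $k=2^d$ with $d\ge2$. Extend each word $\omega\in\{0,1\}^k$ by $\omega_i=0$ for $i\notin\{1,\dots,k\}$. Let $\gamma_\omega$ be the path through the nodes
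\[
(j;\ \omega_{j-d+1},\dots,\omega_j),\qquad j=0,\dots,k+d.
\]
We call $j$ the \emph{layer} of a node and the $d$ bits its \emph{window}. The \emph{trellis} is the union of these paths. Its terminals are the unique nodes in layers $0$ and $k+d$, which are $k+d$ links apart. Each node has at most two links to each adjacent layer, and there are $\Theta(k^2)$ links in total.

The next proof uses the second-moment method for random paths; compare \citet{bpp}.

\begin{lemma}\label{lem:perc}
Keep each link of the trellis independently with probability $p=0.9$, and give the kept links unit resistance. With probability at least $1/20$, the effective resistance between the terminals is at most an absolute constant $\Gamma$.
\end{lemma}
\begin{proof}
Send $2^{-k}p^{-(k+d)}$ units of flow along each path $\gamma_\omega$ whose links are all kept. Let $W$ be the value of the total flow, and let $Q$ be its energy. Let $I$ be the number of links shared by $\gamma_\omega$ and $\gamma_{\omega'}$ for independent uniform words. Then
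\[
\Exp W=1,\qquad \Exp W^2=\Exp p^{-I},\qquad \Exp Q=\Exp[Ip^{-I}].
\]
The $j$-th link is shared exactly when the uniform word $\zeta=\omega\oplus\omega'$ vanishes at positions $j-d,\dots,j$. Write $I=I_1+I_2+I_3$ according to whether $j\le d$, $j>k$, or $d<j\le k$.

Let $G,G_1,\dots,G_k$ be independent with $\P(G\ge i)=2^{-i}$ for $i\ge0$. The initial and final zero runs of $\zeta$ show that $I_1$ and $I_2$ are each stochastically dominated by $G$. A zero run of length $i$ contributes $(i-d)_+$ to $I_3$, so $I_3$ is dominated by $\sum_{i\le k}(G_i-d)_+$. We have $\Exp(3/2)^G=2$ and $\Exp(3/2)^{(G-d)_+}=1+1/k$. H\"older's inequality gives
\[
\Exp(3/2)^{I/3}\le(2\cdot2\cdot3)^{1/3}<5/2.
\]
Since $1/p<(3/2)^{1/3}$, it follows that $\Exp W^2\le5/2$ and that $\Exp Q\le C$ for an absolute constant $C$. The Paley--Zygmund inequality gives $\P(W\ge1/2)\ge1/10$, and Markov's inequality gives $\P(Q>20C)\le1/20$. The effective resistance is at most $Q/W^2$, so we may take $\Gamma=80C$.
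\end{proof}

\subsection{Hiding the express route}
A \emph{trellis block} has a trellis as its detour and a path of three links as its express route. We now make all its links look alike, as is customary in lower bounds for local algorithms \citep{linial}.

Take a skeleton of maximum degree at most five. For each unit by which a node's degree falls short of five, join that node to a new node carrying two loops. We call these additions \emph{padding}; afterwards every degree is five. Then replace each link by a path of $h=2r+4$ unit edges, all oriented toward the midpoint of the link. The resulting simple network is the \emph{expansion} of the skeleton.

\begin{lemma}\label{lem:block}
Consider a trellis block in an expansion. Suppose that the data (points and seeds) are i.i.d.\ across the edges that appear in the $r$-views of its edges. Then every $r$-local rule satisfies $\P(\Rde\le\Gamma\Rex)\ge p_1$, where $p_1>0$ is an absolute constant.
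\end{lemma}
\begin{proof}
For a link $g$ of the block, let $\rho_g=\sum_{e\in g}R_e$. The union $T_g$ of the views of its edges consists of $g$ and four paths of $r$ edges at each end. Since $h>2r$, this is the same oriented tree for every $g$. Hence all the $\rho_g$ have the same law. If $g$ and $g'$ share no node, then $T_g$ and $T_{g'}$ share no edge. Thus $\rho_g$ is independent of the entire family of such $\rho_{g'}$.

We use the following theorem of \citet{lss}. For $p<1$ and a given degree bound, there is $\delta\in(0,1)$ with this property. If events indexed by the vertices of a graph obeying that bound each have probability at least $1-\delta$, and each is independent of the family indexed by its non-neighbors, then they stochastically dominate independent events of probability $p$. Fix $\delta$ for $p=0.9$ and degree six, which covers the line graph of the trellis.

Choose a quantile $\theta\in(0,\infty)$ with
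\[
\P(\rho_g\le\theta)\ge1-\delta,\qquad \P(\rho_g\ge\theta)\ge\delta.
\]
Apply the theorem to the events $\{\rho_g\le\theta\}$. Lemma \ref{lem:perc} and Rayleigh monotonicity give $\P(\Rde\le\Gamma\theta)\ge1/20$. The middle express link shares no node with the trellis. Independently of $\Rde$, it therefore has resistance at least $\theta$ with probability at least $\delta$. We may take $p_1=\delta/20$.
\end{proof}

Placing many blocks in series now yields the lower bound.

\begin{theorem}\label{th:lower}
For every integer $r\ge0$ and every $k=2^d\ge4$, there is a network with $m\asymp(r+1)k^4$ unit edges and maximum degree five such that, in the uniform model with any $n\ge m$, every $r$-local rule satisfies
\[
\Exp\tilde Z\gtrsim\Big(\frac m{r+1}\Big)^{1/4}\,\Exp Z^*.
\]
\end{theorem}
\begin{proof}
Put $3k^2$ trellis blocks in series, with one connector link between consecutive blocks, and take the expansion. There are $\Theta(k^4)$ links, so $m=L\asymp hk^4$. Since $\tilde Z\ge Z^*$, we may assume that $k$ exceeds a large absolute constant.

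We first bound the estimate. Let $M$ consist of the middle $k^2$ blocks, the connectors between them, and their padding. Let $A$ and $A'$ be the parts on either side. Each has $(1/3-o(1))m$ edges, of which at most $5r$ appear in views of edges of $M$. We can thus choose sets $D\subset A$ and $D'\subset A'$ of $\lceil m/4\rceil$ edges each, outside those views.

The views of one block cover a fraction $q=O(k^{-2})$ of the network. The total variation distance between $\mathrm{Bin}(n,q)$ and $\mathrm{Poisson}(nq)$ is at most $q$ \citep{bh}. At a cost of $2q$ in probability, we may therefore replace the supply and demand points in these views by independent homogeneous Poisson processes. The data are then i.i.d.\ across edges, and Lemma \ref{lem:block} applies. Lemma \ref{lem:detour}, with $J=k^2$, $\lambda=hk$ and $p_0=p_1-2q$, gives
\begin{equation}\label{eq:big}
\Exp\tilde Z\gtrsim hk^3\sqrt n.
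\end{equation}

Next we bound the optimum by Lemma \ref{lem:tree}, treating each link as one edge of length $h$. Start with the path formed by all express and connector links, rooted at one end. Attach each non-terminal trellis node to the node of the next layer obtained by shifting a zero into its window. Attach the padding nodes by their connecting links, and detach every remaining link at one end. Let $N_g$ count the link $g$ and the links below it. There are four kinds of links.
\begin{enumerate}
\item The $O(k^2)$ express and connector links have $N_g\lesssim k^4$.
\item In each trellis, at most $2k$ links lead from a node with zero window to its parent. They have $N_g\lesssim k^2$.
\item Consider a node whose window is nonzero and ends in exactly $z$ zeros. It has no child in the trellis if $z=0$. Otherwise it has at most two, whose windows are nonzero and end in exactly $z-1$ zeros. The link to its parent therefore has $N_g\lesssim2^z$. Each layer contains at most $k2^{-z}$ such nodes.
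\item The $O(k^4)$ padding and detached links have $N_g\lesssim1$.
\end{enumerate}
Consequently,
\[
\sum_g\sqrt{N_g}\lesssim k^4+k^2\Big(k^2+k\sum_{z\ge0}k2^{-z/2}\Big)\lesssim k^4.
\]
Lemma \ref{lem:tree} gives $\Exp Z^*\lesssim\sqrt{n/(hk^4)}\,h^{3/2}k^4=hk^2\sqrt n$. Together with \eqref{eq:big}, this shows that the ratio is $\gtrsim k$.
\end{proof}

\begin{corollary}\label{cor:sub}
In the setting of Theorem \ref{th:lower} with $r=0$, cut every edge into the same number of equal pieces, fixed before the points are drawn. Apply any $0$-local rule to the pieces. The ratio is still $\gtrsim m^{1/4}$, where $m$ counts the original edges.
\end{corollary}
\begin{proof}
Conservation forces the variable of the piece of $e$ starting at $x$ to equal $c_e-S_e(x)$. The quadratic terms of the pieces thus add up to $R_e(c_e-b_e)^2$ plus a constant, where $b_e$ and $R_e$ depend only on the data of $e$. This is a $0$-local rule on the original network with the same value $\tilde Z$.
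\end{proof}

The subdivision suggested after Theorem 6 of \citet{zo} therefore does not make $\tilde Z$ converge to the optimum in general. Their remainder bound involves the resistances and the second derivatives of the smoothed profiles, and both change when the edges are cut.

\section{Peak Flows and Sharp Ratios}\label{sec:upper}
The estimator minimizes a quadratic energy, whereas the matching minimizes $\int|f|$. We compare the two through the peak $\|f\|_\infty=\sup_{e,x}|f_e(x)|$ of an optimal flow.

\subsection{A network-independent bound on the peak flow}
Number the edges $e_1,\dots,e_m$. Among the minimizers of \eqref{eq:opt}, let $\bc^*$ minimize $(|c_{e_1}|,\dots,|c_{e_m}|)$ lexicographically. We call its flow $f^*$ the \emph{canonical flow}.

The vector $\bc^*$ is unique, because each step selects the point of a compact interval nearest to zero. It is also integral. Indeed, on a unit cube with integer corners, all the successive objectives are affine, and the feasible vectors form an integral polytope by total unimodularity. A unique lexicographic minimizer must be a vertex of this polytope. Finally, exchanging supply and demand changes $f^*$ into $-f^*$.

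Write $Y=(Y_1,\dots,Y_{2n})$ for the points, with supply first. Fix a location $o$ inside an edge. Let $Y^{(i)}$ be $Y$ with its $i$-th point moved to $o$, and set $\nabla_i(Y)=f^*(Y)-f^*(Y^{(i)})$.

\begin{lemma}\label{lem:sens}
Moving one point changes $f^*$ by at most one at every location. Moreover, for each $Y$ there is a single tree in the network such that, for all $i\le n$, $\nabla_i(Y)$ is the unit flow along the tree from $Y_i$ to $o$. The same holds for $-\nabla_i(Y)$, $i>n$, with a second tree.
\end{lemma}
\begin{proof}
Insert a segment of length $\eta^j$ at the start of $e_j$ for each $j$. This adds $\sum_j\eta^j|c_{e_j}|$ to the cost. Each assertion involves finitely many configurations, and each configuration has finitely many integral flows below any given cost. Hence, for small $\eta>0$, the canonical flow is the unique optimal integral flow for all these configurations.

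Make the locations involved into nodes, and replace each segment by two opposite uncapacitated arcs. We use the successive shortest path property \citep[Section 9.7]{amo}: augmenting an optimal flow along a shortest residual path gives an optimal flow for the new supplies.

Moving one point requires one unit of augmentation along a simple path. By uniqueness the result is the new canonical flow, which proves the first assertion. Moving a supply point $Y_i$ to $o$ requires a shortest path from $o$ to $Y_i$. The residual network of $f^*(Y)$ has no negative cycle, so all these paths can be taken in one shortest-path tree out of $o$. For demand points, use a shortest-path tree into $o$. Contracting the inserted segments gives the stated flows; a tree may then touch itself at a node, where we regard its branches as detached.
\end{proof}

The two trees depend on the sample, so a maximal inequality cannot be applied to them directly. We remove this dependence by the interpolation behind the dimension-free Pisier inequality of \citet{ihv}, adapted here to general product measures.

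\begin{theorem}\label{th:peak}
For every connected network, all $\mu,\nu$, all $n\ge1$ and all $t\ge0$,
\[
\Exp\|f^*-\Exp f^*\|_\infty\le8\pi\sqrt n,\qquad
\P\big(\|f^*-\Exp f^*\|_\infty\ge(8\pi+t)\sqrt n\big)\le\exp(-t^2).
\]
If $\mu=\nu$, then $\Exp f^*=0$.
\end{theorem}
\begin{proof}
Let $Y'$ be an independent copy of $Y$. Let $\xi_1,\dots,\xi_{2n}$ be Bernoulli variables of mean $u$, independent of each other and of $Y,Y'$. Set $Y^u_i=Y_i$ if $\xi_i=1$, and $Y^u_i=Y'_i$ otherwise. At each location, $\Exp[f^*(Y^u)\mid Y]$ is a polynomial in $u$. It equals $\Exp f^*$ at $u=0$ and $f^*(Y)$ at $u=1$. Differentiating the Bernoulli weights gives
\[
f^*(Y)-\Exp f^*=\int_0^1\Exp\Big[\sum_{i=1}^{2n}(\xi_i-u)f^*(Y^u)\,\Big|\,Y\Big]\frac{du}{u(1-u)}.
\]
Given $Y$, the configuration $(Y^u)^{(i)}$ is independent of $\xi_i$. We may therefore replace $f^*(Y^u)$ by $\nabla_i(Y^u)$ in the $i$-th term. It follows that
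\begin{equation}\label{eq:interp}
\Exp\|f^*-\Exp f^*\|_\infty\le\int_0^1\Exp\Big\|\sum_{i=1}^{2n}(\xi_i-u)\nabla_i(Y^u)\Big\|_\infty\frac{du}{u(1-u)}.
\end{equation}

Given $\xi$, the configuration $Y^u$ always has the law of $Y$. Thus $Y^u$ and $\xi$ are independent. Condition on $Y^u$, and list the supply points in depth-first order in the first tree of Lemma \ref{lem:sens}, rooted at $o$. The points whose paths cross a given location are consecutive in this list, and their paths cross it in the same direction. So the supply part of the sum in \eqref{eq:interp} is bounded everywhere by twice the largest absolute partial sum of the $\xi_i-u$ in this order. By Doob's inequality, its expected norm is at most $4\sqrt{nu(1-u)}$. The demand part obeys the same bound. Since $\int_0^1(u(1-u))^{-1/2}du=\pi$, the first inequality follows.

By Lemma \ref{lem:sens}, each of the $2n$ points changes $\|f^*-\Exp f^*\|_\infty$ by at most one. The bounded differences inequality \citep{mcd} gives the tail bound. When $\mu=\nu$, exchanging supply and demand shows that $\Exp f^*=0$.
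\end{proof}

On one edge with uniform points, $\|f^*\|_\infty/n$ is the two-sample Kolmogorov--Smirnov statistic. There $\P(\|f^*\|_\infty\ge t\sqrt n)$ tends to $2\sum_{j\ge1}(-1)^{j-1}\exp(-j^2t^2)$ for $t>0$. Thus neither the order $\sqrt n$ nor the coefficient of $t^2$ can be improved.

\subsection{Optimality of the length rule}
In this subsection and the next, the points are uniform. Rescaling the network does not affect the ratio of the length rule or of the profile rule, so we set $L=1$. Write
\[
\sigma_e=\sqrt{1+nl_e},\qquad B=\sum_el_e\sigma_e,\qquad P=\|f^*\|_\infty.
\]
Theorem \ref{th:peak} gives $\|P\|_6\lesssim\sqrt n$.

\begin{lemma}\label{lem:base}
If $n\ge m$, then $\sqrt{n/m}\le B\lesssim\Exp Z^*$ and $\|Z^*\|_2\lesssim\Exp Z^*$.
\end{lemma}
\begin{proof}
Convexity gives $B\ge\sqrt n\sum_el_e^{3/2}\ge\sqrt{n/m}\ge1$. For every $c$,
\[
\Psi_e(c)\ge\int_0^{l_e/2}|S_e(x+l_e/2)-S_e(x)|\,dx.
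\]
The increment $X$ in this integral is a sum of $n$ independent symmetric variables with values in $\{0,\pm1\}$, and its variance $\alpha$ is at least $nl_e/2$. If $nl_e\ge1/2$, then $\Exp X^4\le\alpha+3\alpha^2\le7\alpha^2$. H\"older's inequality then gives $\Exp|X|\ge\sqrt{\alpha/7}\gtrsim\sigma_e$. The other edges have total length at most $1/2$, so they contribute at most $\frac12\sqrt{3/2}<\frac23B$ to $B$. Hence $B\lesssim\Exp Z^*$.

By Kantorovich--Rubinstein duality, $Z^*$ is a norm of $\sum_{i\le n}(\delta_{Y_i}-\delta_{Y_{n+i}})$. The summands are independent and symmetric, and each has norm at most one. For such sums, the Hoffmann-J{\o}rgensen inequality \citep[Theorem 6.20]{lt} gives $\|Z^*\|_2\lesssim\Exp Z^*+1$. This suffices because $1\le B\lesssim\Exp Z^*$.
\end{proof}

\begin{theorem}\label{th:length}
In the uniform model with $n\ge m$, the length rule satisfies $\Exp\tilde Z\lesssim m^{1/4}\,\Exp Z^*$ on every network.
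\end{theorem}
\begin{proof}
For this rule, $\int_0^{l_e}(S_e-c)^2$ equals $R_e(c-b_e)^2$ plus a constant. Its flow $\tilde f$ therefore minimizes $\int f^2$ among feasible flows, and
\[
\tilde Z^2\le\int\tilde f^2\le\int(f^*)^2\le PZ^*.
\]
Thus $(\Exp\tilde Z)^2\le\Exp P\cdot\Exp Z^*\le8\pi\sqrt n\,\Exp Z^*$. Lemma \ref{lem:base} gives $\sqrt n\lesssim\sqrt m\,\Exp Z^*$, and the claim follows.
\end{proof}

\subsection{The sharp ratio of the profile rule}
The resistance in \eqref{eq:profile} is a smoothed local time of a random walk at its smoothed median. We show that it has order $l_e/\sigma_e$. Its reciprocal needs the most care, because the median might fall at a rarely visited level.

\begin{lemma}\label{lem:res}
In the uniform model with $L=1$, the profile rule satisfies
\[
\|R_e\|_2\lesssim\frac{l_e}{\sigma_e},\qquad \Exp\frac1{R_e}\lesssim\frac{\sigma_e}{l_e},\qquad \|\Psi_e(b_e)\|_2\lesssim l_e\sigma_e.
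\]
\end{lemma}
\begin{proof}
The number $N$ of points on $e$ is $\mathrm{Bin}(2n,l_e)$, so $\Exp(N+1)\lesssim\sigma_e^2$ and $\Exp(N+1)^{-1}\lesssim\sigma_e^{-2}$. It suffices to prove the three bounds conditionally on $N$, with $\sqrt{N+1}$ in place of $\sigma_e$. If $N=0$, then $R_e=l_e/2$ and $\Psi_e(b_e)=0$. We therefore fix $N\ge1$.

The profile takes successive values $0=s_0,s_1,\dots,s_N$. Its increments are drawn without replacement from $n$ plus signs and $n$ minus signs. It stays at $s_i$ for a length $l_e\tau_i/\Sigma$, where the $\tau_i$ are i.i.d.\ standard exponentials, independent of the walk, and $\Sigma=\sum_{i=0}^N\tau_i$. Define
\[
H(c)=\sum_i\tau_i\phi(c-s_i),\qquad \bar H(c)=\sum_i\phi(c-s_i),\qquad G(c)=\sum_i\operatorname{sign}(c-s_i).
\]
Then $b_e\in[\min s_i,\max s_i]$ is the zero of $H$, and $H'(b_e)=2\Sigma R_e/l_e$. The gamma variable $\Sigma$ is independent of the profile, with $\Exp\Sigma^2\ge N^2$ and $\Exp\Sigma^{-1}=1/N$. The two bounds on $R_e$ thus reduce to
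\begin{equation}\label{eq:goal}
\Exp H'(b_e)^2\lesssim N,\qquad \Exp[1/H'(b_e)]\lesssim N^{-1/2}.
\end{equation}

\emph{Step 1: the walk.} Let $\ell$ be the largest number of visits to one level. We claim that
\begin{equation}\label{eq:walk}
\Exp\ell^2\lesssim N,\qquad \Exp\max_is_i^2\lesssim N.
\end{equation}
For a simple random walk, the second bound is Doob's inequality. For that walk $\ell/\sqrt N$ converges in law to the maximum of Brownian local time \citep{rev}, so $\P(\ell\ge y)\le1/2$ for some integer $y\lesssim\sqrt N$. Restarting the walk when the largest visit count first reaches $(j-1)y$ gives $\P(\ell\ge jy)\le2^{-j}$ by induction. This proves the first bound.

For our walk, the law of any $j\le n$ consecutive increments has density at most $2^j\max_a\binom{2n-j}a/\binom{2n}n\lesssim1$ with respect to independent signs. Splitting the walk into two halves proves \eqref{eq:walk}. The third assertion of the lemma follows, since $\Psi_e(b_e)\le2l_e\max_i|s_i|$.

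\emph{Step 2: the second moment.} Let $\theta_j=\sum_{i:s_i=j}\tau_i$. Since $\sum_{j\in\mathbb Z}\phi'(c-j)\le3$, we have $H'\le3\max_j\theta_j$. Given the walk, $\Exp\exp(\theta_j/2)\le2^\ell$, so $\P(\theta_j>2\ell+x)\le\exp(-x/2)$. At most $N+1$ levels are visited. Hence $\Exp\max_j(\theta_j-2\ell)_+^2\le8(N+1)$, which with \eqref{eq:walk} proves the first part of \eqref{eq:goal}.

\emph{Step 3: near-medians.} Let $s_{(0)}\le\dots\le s_{(N)}$ be the ordered values, and let $\mathcal J=[s_{(0)}-1,s_{(N)}+1]$. For exchangeable increments, the identities of Pollaczek, Wendel and Spitzer give
\[
\Exp[s_{(j)}-s_{(j-1)}]=\frac{\Exp s_j^+}j+\frac{\Exp s^-_{N+1-j}}{N+1-j};
\]
see \citet[equation (3.8)]{pt}. Our increments are negatively correlated, so $\Exp s_j^2\le j$. The right side is therefore at most $j^{-1/2}+(N+1-j)^{-1/2}$. On the $j$-th gap, $G=2j-N-1$. Writing $|\cdot|$ for the length of a set, we obtain
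\begin{equation}\label{eq:G}
\Exp\big|\{c\in\mathcal J:|G(c)|\le y\}\big|\lesssim y/\sqrt N\qquad(y\ge\sqrt N).
\end{equation}
Indeed, for $y\le N/2$ at most $y+1$ gaps contribute, each with mean $O(N^{-1/2})$. For larger $y$, use $\Exp|\mathcal J|\lesssim\sqrt N$.

We transfer this bound to $\bar H$. For $y\ge\sqrt N$, let $w$ be the length of the interval $\mathcal I_y=\{c\in\mathcal J:|\bar H(c)|\le y\}$. Suppose that $w\ge\max\{2,\ell/\sqrt N\}$. The function $\bar H$ increases by at most $2y$ across $\mathcal I_y$, and each index with $s_i\in\mathcal I_y$ contributes at least $\phi(1)>1/2$ to this increase. There are thus at most $4y$ such indices. Since $|\phi(z)-\operatorname{sign}z|\le1/(2z^2)$, the midpoint $c_0$ of $\mathcal I_y$ satisfies
\[
|G(c_0)-\bar H(c_0)|\le4y+\ell\sum_{j\in\mathbb Z:\,|j-c_0|>w/2}\frac1{2(j-c_0)^2}\le4y+\frac{4\ell}w\le8y.
\]
Also, $G$ varies by at most $8y$ on $\mathcal I_y$, so $|G|\le17y$ there. In all cases, therefore,
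\[
|\mathcal I_y|\le2+\ell/\sqrt N+\big|\{c\in\mathcal J:|G(c)|\le17y\}\big|.
\]
By \eqref{eq:walk} and \eqref{eq:G}, $\Exp|\mathcal I_y|\lesssim y/\sqrt N$.

\emph{Step 4: the reciprocal.} Given the walk, $H(c)$ is a linear combination of independent exponentials. It thus has a log-concave density, with mean $\bar H(c)$. Its variance lies in $[N/10,2N]$, because one of any two consecutive $s_i$ is at distance at least $1/2$ from $c$. Every log-concave density with mean zero and variance one is at most $C\exp(-a|x|)$, with absolute $C,a>0$ \citep{ks}. On $[-1,1]$, the density of $H(c)$ is therefore $\lesssim N^{-1/2}\exp(-a'|\bar H(c)|/\sqrt N)$ for an absolute $a'>0$.

As in the Kac--Rice formula, write
\[
\frac1{H'(b_e)}=\lim_{\eta\downarrow0}\frac1{2\eta}\big|\{c\in\mathcal J:|H(c)|\le\eta\}\big|.
\]
Fatou's lemma and Step 3 give
\[
\Exp\frac1{H'(b_e)}\lesssim\frac1{\sqrt N}\sum_{j\ge1}\exp(-a'(j-1))\,\Exp|\mathcal I_{j\sqrt N}|\lesssim\frac1{\sqrt N}.
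\]
This is the second part of \eqref{eq:goal}.
\end{proof}

On an edge with many points, the resistance thus grows like the square root of the length. A short road with many nodes can then have more resistance than a long road with few. The lower bound below exploits this effect.

\begin{theorem}\label{th:profile}
In the uniform model with $n\ge m$, the supremum of the ratio of the profile rule over networks with at most $m$ edges is of order
\[
\kappa=\min\{n^{1/4},m^{3/8}\}.
\]
This order is attained on planar networks of maximum degree at most four.
\end{theorem}
\begin{proof}
We begin with the upper bound. Put
\[
\Delta_e=c_e^*-b_e,\qquad V=\sum_e\Psi_e(b_e),\qquad W=\sum_el_e|\Delta_e|,\qquad Q=\sum_eR_e\Delta_e^2.
\]
Since $b_e$ lies between the extreme values of $S_e$, we have $|\Delta_e|\le P$. The triangle inequality gives $W\le V+Z^*$. By Lemmas \ref{lem:base} and \ref{lem:res}, both $\|V\|_2$ and $\|W\|_2$ are $\lesssim\Exp Z^*$. The minimality of $\tilde\bc$ gives
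\begin{equation}\label{eq:cs}
\tilde Z\le V+\sum_el_e|\tilde c_e-b_e|\le V+\Big(\sum_e\frac{l_e^2}{R_e}\Big)^{1/2}Q^{1/2}.
\end{equation}
Lemma \ref{lem:res} shows that $\Exp\sum_el_e^2/R_e\lesssim B\lesssim\Exp Z^*$. By the Cauchy--Schwarz inequality, it remains to prove $\Exp Q\lesssim\kappa^2\,\Exp Z^*$.

First, $R_e\le l_e/2$ implies $Q\le PW$. Hence $\Exp Q\le\|P\|_2\|W\|_2\lesssim\sqrt n\,\Exp Z^*$.

Second, let $T=\sum_eR_e^2/l_e$, so that $\Exp T\lesssim\sum_el_e/\sigma_e^2\le m/n$. We have $Q\le P^{3/2}\sum_eR_e|\Delta_e|^{1/2}\le P^{3/2}T^{1/2}W^{1/2}$. H\"older's inequality and Lemma \ref{lem:base} yield
\[
\Exp Q\le\|P\|_6^{3/2}(\Exp T)^{1/2}\|W\|_2^{1/2}\lesssim m^{3/4}(n/m)^{1/4}(\Exp Z^*)^{1/2}\lesssim m^{3/4}\,\Exp Z^*.
\]

For the lower bound we may assume that $m$ is large. Note that $m^{1/4}\le\kappa\le m^{3/8}$. Put $J=\lceil\kappa^3/\sqrt m\rceil$ blocks in series. Each detour is a single edge of length $\kappa^{-2}$. Each express route is a path of total length $\kappa^{-3}$, made of $q=\lfloor m/(2J)\rfloor$ equal edges. These edges have length $\asymp m^{-3/2}$. The blocks have total length $O(m^{-1/8})$.

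At the two ends, attach the roots of two identical complete binary trees $D$ and $D'$. Give each between $m/10$ and $m/4$ edges, of a common length chosen so that $L=1$. The network is planar, has at most $m$ edges, and has maximum degree four.

Apply Lemma \ref{lem:tree} with the detours detached and the root at one end of the blocks. The express routes and the detours each contribute at most $J\kappa^{-3}\lesssim m^{-1/2}$ to $\sum_el_e\sqrt{w_e}$. The edges at depth $j\le\log_2m$ in the binary trees contribute $O(2^{j/2}/m)$. Hence $\Exp Z^*\lesssim\sqrt{n/m}$.

In each block, Lemma \ref{lem:res} and the inequality of arithmetic and harmonic means give
\[
\Exp\Rde\lesssim\frac1{\kappa\sqrt n},\qquad
\Exp\frac1{\Rex}\le\frac1{q^2}\sum_{e\text{ express}}\Exp\frac1{R_e}\lesssim\kappa^3\sqrt{1+nm^{-3/2}}\lesssim\kappa\sqrt n.
\]
The last step uses $1+nm^{-3/2}\le2n/\kappa^4$. By Markov's inequality, $\Rde/\Rex$ is at most an absolute constant with probability at least $1/2$. Lemma \ref{lem:detour} now gives $\Exp\tilde Z\gtrsim J\kappa^{-2}\sqrt n\ge\kappa\sqrt{n/m}$, as required.
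\end{proof}

\subsection{Extensions}
Uniform points create a matching cost on every edge, which offsets part of the routing error. Without this assumption the exponent doubles. The upper bound below is the standard comparison of the $\ell_1$ and $\ell_2$ norms.

\begin{theorem}\label{th:general}
The $0$-local rule that takes $R_e=l_e^2$ and lets $b_e$ minimize $\Psi_e$ satisfies $\tilde Z\le(1+2\sqrt m)Z^*$ on every instance. Conversely, for every $r\ge0$ and $k=2^d\ge4$, there is a network with $m\asymp(r+1)k^2$ unit edges and maximum degree five with the following property. For $n\ge m$, every $r$-local rule has ratio $\gtrsim\sqrt{m/(r+1)}$ for some $\mu=\nu$, and also for some $\mu\ne\nu$.
\end{theorem}
\begin{proof}
Inequality \eqref{eq:cs} holds for every rule. For the stated one, $V\le Z^*$, $\sum_el_e^2/R_e=m$, and $Q^{1/2}\le W\le2Z^*$. This proves the upper bound.

For the lower bound, assume that $k$ is large. Expand a single trellis block with a connector link at each terminal, and let $M$ be the block with its padding. Let $D$ and $D'$ be central edges of the two connectors. They lie outside all views of edges of $M$. We place all points on $D\cup D'$, so these views contain no points and Lemma \ref{lem:block} applies.

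If $\mu=\nu$ is uniform on $D\cup D'$, routing along the express route gives $\Exp Z^*\le5h\sqrt{2n}$. Lemma \ref{lem:detour} gives $\Exp\tilde Z\gtrsim hk\sqrt n$.

Now let $\mu$ be uniform on $D$ and $\nu$ uniform on $D'$, or the reverse. In both cases $Z^*\le5hn$. In the notation of the proof of Lemma \ref{lem:detour}, the two estimated flows on $M$ are $f^0\pm n\iota$, where $f^0$ and $\iota$ depend only on the seeds. One of the two cases thus has $\Exp\tilde Z\ge n\,\Exp\sum_e|\iota_e|\gtrsim nhk$.
\end{proof}

Locality is essential in these lower bounds. \citet[Theorem 1]{ghrs}, applied with the $\ell_1$ norm and capacities $1/l_e$, provide resistances whose electrical flow routes every node demand within a factor $O(\log m)$ of its minimum cost. Take $b_e$ to minimize $\Psi_e$. The corrections $(\tilde c_e-b_e)$ and $(c^*_e-b_e)$ route the same demand, and the latter costs at most $2Z^*$. These globally chosen resistances therefore give $\tilde Z=O(\log m)\,Z^*$ for $m\ge2$.

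\section{Conclusion}\label{sec:end}
This paper determines how accurate one Laplacian solve can be in the worst case when its coefficients are chosen within a bounded radius. For uniform points with $n\ge m$, the best ratio is $\Theta(m^{1/4})$, and the length rule attains it. The profile rule has worst-case ratio $\Theta(\min\{n^{1/4},m^{3/8}\})$. For arbitrary distributions the best ratio is $\Theta(\sqrt m)$. The analysis also shows that, under identical distributions, the expected peak of the canonical flow is $O(\sqrt n)$ uniformly over all networks.

Several questions remain. Our bounds concern worst-case networks, so they are consistent with the good accuracy reported on test networks; we have run no numerical experiments. We have not shown that the dependence on $r$ in Theorem \ref{th:lower} is optimal, or that the theorem holds on planar networks of bounded degree. The regime $n<m$ is not covered, and Theorem \ref{th:profile} treats only $\epsilon=1$. Finally, the lower bounds do not apply to the full Newton method or to the one-shot estimator of \citet{zo}, both of which use global information to determine their baselines.

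\section{Notation table}
\noindent
$m,\ l_e,\ L$: number of edges, edge length, and total length\\
$n,\ \mu,\ \nu$: number of points of each type, and their laws\\
$S_e,\ \Psi_e$: imbalance profile and cost function of edge $e$\\
$Z^*,\ f^*,\ P$: optimal cost, canonical optimal flow, and its peak\\
$b_e,\ R_e,\ \tilde Z$: baseline, resistance, and one-step estimate\\
$r,\ h,\ k$: radius of a rule, edges per link, and width of the trellis\\
$\Rex,\ \Rde$: effective resistances of an express route and a detour\\
$\sigma_e,\ B$: the scale $\sqrt{1+nl_e}$ and the sum $\sum_el_e\sigma_e$, for $L=1$

\end{document}
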